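# Which Mixture Scaling Laws Can Occur? Slopes and Intercepts in Bayesian Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple model for training on $n$ samples from a data mixture $q$ predicts the loss $n^{-\alpha}C(q)$, with a fitted slope $\alpha$ and a rational intercept $C$ taken from optimal experimental design. We determine exactly which pairs $(\alpha,C)$ occur as $n\to\infty$ in Bayesian linear regression with a Gaussian prior and fixed positive mixture weights. The dimension may be infinite and the source covariances need not commute. With label noise and a fourth-moment condition, a pair occurs if and only if $\alpha\le1$ and $C^{1/\alpha}$ is a limit of V-optimal design criteria. In particular, when $\alpha<1$ the intercept is never a nonconstant rational function. The proof rests on a fact that needs no power law: the number of samples required to reach a small target loss is asymptotically such a criterion. Without label noise this structure disappears, and every law under which more data does not hurt occurs with Gaussian sources.

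## 1 Introduction

A data collection policy is usually chosen by fitting a formula to small training runs and evaluating it at a larger budget. It is therefore useful to know which formulas a learning problem can actually obey.

Our starting point is *Predicting the Impact of Dataset Composition on Model Performance* (Anonymous; see also Hashimoto, 2021), which we call the source paper. It models the excess loss after $n$ samples from a mixture $q$ of $K$ sources as

$$L(n,q)\approx n^{-\alpha}C_\lambda(q),\qquad C_\lambda(q)=\sum_{i=1}^M\Big(\sum_{k=1}^K\lambda_{ik}q_k\Big)^{-1}.\tag{1}$$

The intercept $C_\lambda$ is the diagonal case of the V-optimal design criterion $\operatorname{Tr}\big(\Sigma^*(\sum_kq_k\Sigma_k)^{-1}\big)$. That criterion is derived in settings where $\alpha=1$. The method then fits $\alpha$ freely and keeps the same family of intercepts. Slopes well below one are common in practice (Hestness et al., 2017), so we ask how far the design argument extends to them.

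We answer this for Bayesian linear regression with a Gaussian prior, equivalently Gaussian process regression. Throughout, the mixture weights are positive and the sources satisfy a fourth-moment condition.

- **Design criteria govern sample complexity.** With label noise, the number of samples needed to reach loss $\varepsilon$ is, up to a factor $1+o(1)$ as $\varepsilon\to0$, the V-optimal criterion of an auxiliary problem, possibly infinite-dimensional (Theorem 3.1). This needs neither a power law nor commuting covariances.
- **The laws can be classified.** With label noise, the asymptotic laws $n^{-\alpha}C(q)$ are exactly
$$L(n,q)\sim\big(R(q)/n\big)^{\alpha},\qquad 0<\alpha\le1,\tag{2}$$
where $R$ is a limit of V-optimal criteria (Theorem 3.2). Thus (1) is never exact for $\alpha<1$ unless composition has no effect. For two sources, replacing $C_\lambda$ by $C_\lambda^\alpha$ gives a dense subset of the true laws.
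- **Noise is necessary for this structure.** Without it, the only constraint on $(\alpha,C)$ is monotonicity in the sample counts (Theorem 3.3).

**Related work** Later empirical mixing laws use exponential and power forms (Ye et al., 2024; Shukor et al., 2025). The closest theoretical works are the following two. Dai & Zheng (2026) derive a mixing law for simultaneously diagonalizable covariances with a shared head and disjoint tails. Wu et al. (2026) find the minimax risk over ellipsoids up to constant factors for general covariances. For commuting covariances they also obtain ridge asymptotics and scaling exponents, allowing proportions that change with $n$. Bounds up to constants do not determine an intercept, and Corollary 4.3 shows that commuting sources miss some laws of our model even for $K=2$. We know of no earlier characterization of the possible intercepts.

Comparing a random design with its population version is standard. Our Proposition 3.1 is an elementary comparison in the spirit of Mourtada & Rosasco (2022).

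The reciprocals of our criteria form the real scalar Bessmertnyĭ class (Kalyuzhnyĭ-Verbovetzkiĭ, 2004), which is closely related to multivariable operator monotonicity (Agler et al., 2012). The idea of realizing a fixed point by repeatedly substituting a network into itself comes from circuits and composites (Anderson et al., 1983; Milton, 1985). We apply it to the equation defining sample complexity. Our noiseless construction adapts the secret sharing scheme of Ito et al. (1987).

## 2 Problem statement and a toy example

Fix $K\ge2$ and let $\Delta=\{q:q_k>0,\ \sum_kq_k=1\}$. Covariates lie in $\mathbb R^d$ or $\ell^2$. Source $k$ has distribution $p_k$ and trace-class second moment $\Sigma_k=\mathbb E_{p_k}[xx^\top]$. The test distribution has trace-class second moment $\Sigma^*\ne0$. For $r\in(0,\infty)^K$, write $\Sigma(r)=\sum_kr_k\Sigma_k$ and $|r|=\sum_kr_k$.

We take $\sum_k\Sigma_k$ to be injective, since directions seen by no source only add a constant to the loss. We also assume that for some $\kappa<\infty$,

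$$\mathbb E_{p_k}\langle x,u\rangle^4\le\kappa\langle u,\Sigma_ku\rangle^2\quad\text{for all }u\text{ and }k.\tag{3}$$

Centered Gaussian sources satisfy (3) with $\kappa=3$.

The training covariates $x_1,\dots,x_n$ are i.i.d. from $\sum_kq_kp_k$. The parameter $\theta$ has i.i.d. $N(0,1)$ coordinates, and the learner uses the posterior mean. In a **noisy problem** the labels are $\langle\theta,x_i\rangle$ plus independent $N(0,1)$ noise. The learner is then ridge regression, and its expected excess squared loss is

$$L(n,q)=\mathbb E\operatorname{Tr}\Big(\Sigma^*\big(I+\textstyle\sum_{i\le n}x_ix_i^\top\big)^{-1}\Big).$$

Other prior covariances and noise levels are absorbed by rescaling the covariates.

In a **noiseless problem** the labels are $\langle\theta,x_i\rangle$ and the learner is the minimum-norm interpolator. Then $L(n,q)=\mathbb E\operatorname{Tr}(\Sigma^*(I-P_n))$, where $P_n$ projects onto the span of the covariates.

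For $\alpha>0$ and $C:\Delta\to(0,\infty)$, a problem **has the law $(\alpha,C)$** if $n^\alpha L(n,q)\to C(q)$ for every $q\in\Delta$.

For noisy problems we also use the population loss and the sample complexity,

$$F(r)=\operatorname{Tr}\big(\Sigma^*(I+\Sigma(r))^{-1}\big),\qquad n_\varepsilon(q)=\min\{n:L(n,q)\le\varepsilon\}.$$

The function $t\mapsto F(tr)$ decreases strictly and continuously from $\operatorname{Tr}\Sigma^*$ to $0$. For $0<\varepsilon<\operatorname{Tr}\Sigma^*$, let $N_\varepsilon(r)$ be the unique $t$ with $F(tr)=\varepsilon$.

**Linear toy example:** Let $d=K=2$, $\Sigma^*=I$ and $\Sigma_k=e_ke_k^\top$. Then $F(nq)=(1+nq_1)^{-1}+(1+nq_2)^{-1}$, which does not separate into a function of $n$ times a function of $q$. Solving $F(nq)=1$ for $n$ gives

$$N_1(q)=\frac1{\sqrt{q_1q_2}}=\int_0^1\frac{1}{sq_1+(1-s)q_2}\,\frac{ds}{\pi\sqrt{s(1-s)}}.$$

This is $C_\lambda$ with a continuum of terms. The design criterion has reappeared as a formula for the required amount of data.

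## 3 Method and theory

We show that the toy example reflects a general fact, and then use that fact to classify the laws. All proofs are in the appendix.

### 3.1 Design criteria

Let $\mathcal V$ be the set of functions on $(0,\infty)^K$ of the form

$$R(r)=\langle c,S(r)^{-1}c\rangle,\qquad S(r)=\sum_kr_kS_k.$$

Here $c\neq0$ lies in a separable real Hilbert space, the $S_k$ are bounded positive semidefinite operators, and $\sum_kS_k$ has a bounded inverse. The formula

$$\langle c,B^{-1}c\rangle=\sup_u\big(2\langle c,u\rangle-\langle u,Bu\rangle\big)\tag{4}$$

shows that each $R\in\mathcal V$ is convex and nonincreasing in every coordinate. It is also homogeneous of degree $-1$.

Taking $c=(\Sigma^*)^{1/2}$ in the space of matrices shows that $\mathcal V$ contains every finite-dimensional criterion $\operatorname{Tr}(\Sigma^*\Sigma(r)^{-1})$. Diagonal $S_k$ give the functions $C_\lambda$ with nonnegative coefficients. The next lemma is a standard property of this class.

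**Lemma 3.1.** *Every member of $\mathcal V$ is a pointwise limit of finite-dimensional criteria. A pointwise limit of members of $\mathcal V$ that is everywhere finite and positive belongs to $\mathcal V$.*

### 3.2 Sample complexity with label noise

Randomness in the design costs only a vanishing fraction of the samples.

**Proposition 3.1.** *For every noisy problem and every $\delta>0$ there are numbers $t_n$ with $t_n/n\to1$ such that*

$$F(nq)\le L(n,q)\le F(t_nq)\qquad\text{whenever }\min_kq_k\ge\delta.$$

**Theorem 3.1.** *For every noisy problem and every $0<\varepsilon<\operatorname{Tr}\Sigma^*$, the function $N_\varepsilon$ belongs to $\mathcal V$. Moreover, $n_\varepsilon(q)/N_\varepsilon(q)\to1$ as $\varepsilon\to0$, uniformly on compact subsets of $\Delta$.*

The idea is to rewrite $F(Nr)=\varepsilon$ as

$$N=\varepsilon^{-1}\operatorname{Tr}\big(\Sigma^*(N^{-1}I+\Sigma(r))^{-1}\big).$$

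The right side would be a design criterion without the prior term $N^{-1}I$. If $N$ is itself a design criterion, however, then $N^{-1}$ is the precision with which an auxiliary experiment measures a scalar. One copy of that experiment per coordinate simulates the prior. Iterating this substitution converges to $N_\varepsilon$.

### 3.3 Slopes and intercepts with label noise

**Theorem 3.2.** *A pair $(\alpha,C)$ is the law of a noisy problem if and only if $0<\alpha\le1$ and $C=R^\alpha$ on $\Delta$ for some $R\in\mathcal V$. Every such pair is attained with centered Gaussian sources and with $\Sigma^*\preceq b\sum_k\Sigma_k$ for some finite $b$.*

The intercepts available at slope $\alpha$ are therefore exactly the $\alpha$-th powers of those available at slope one. No further restriction on them can be proved, even for Gaussian data under bounded covariate shift.

### 3.4 Slopes and intercepts without label noise

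A law $(\alpha,C)$ predicts the loss $\Phi(r)=|r|^{-\alpha}C(r/|r|)$ at sample counts $r$.

**Theorem 3.3.** *Let $\alpha>0$ and $C:\Delta\to(0,\infty)$. The pair $(\alpha,C)$ is the law of a noiseless problem if and only if $\Phi$ is nonincreasing in each coordinate. Every such pair is attained with centered Gaussian sources.*

The condition holds whenever $\log C$ is $(\alpha/2)$-Lipschitz in the $\ell^1$ norm. Indeed, adding $t$ to one coordinate of $r$ moves $r/|r|$ by at most $2t/(|r|+t)\le2\log(1+t/|r|)$.

For example, take $\log C(q)=(\alpha/2)\operatorname{dist}_1(q,Z)$. Then any nonempty compact $Z\subset\Delta$ is the set of optimal mixtures of some noiseless law. With noise, that set must be convex.

## 4 Consequences for performance prediction

### 4.1 Limits of the rational and linear models

**Corollary 4.1.** *Suppose a noisy problem has the law $(\alpha,C)$ with $C$ nonconstant.*

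1. *If $\alpha<1$, then $C$ is not a ratio of polynomials with denominator nonzero on $\Delta$. In particular, $C\ne C_\lambda$ for every finite $M$.*
2. *The function $\log C$ is not affine.*
3. *If $\alpha<1$ and $C$ is unbounded, then $\sup_\Delta|\log C-\log C_\lambda|=\infty$ for every finite $M$ and all nonnegative coefficients.*

Part 2 covers the source paper's linear, ablation and Shapley baselines. The corollary does not preclude a good approximate fit away from the boundary of the simplex. In contrast to part 1, every model $(C_\lambda(q)/n)^\alpha$ with $\lambda\ge0$ and $0<\alpha\le1$ is an exact asymptotic law.

### 4.2 Two sources

**Corollary 4.2.** *Let $K=2$, $y=q_1-q_2$ and $0<\alpha\le1$. The following are equivalent.*

1. *$(\alpha,C)$ is the law of a noisy problem.*
2. *For some finite nonzero measure $\mu$ on $[-1,1]$,*
$$C(q)=\Big(\int\frac{d\mu(s)}{(1+s)q_1+(1-s)q_2}\Big)^\alpha.$$
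3. *For some $b\in\mathbb R$ and measurable $\psi:[-1,1]\to[0,\alpha]$,*
$$\log C(q)=b-\int_{-1}^1\psi(s)\,\frac{y\operatorname{sgn}(s)}{1+sy}\,ds.$$

*The function $\psi$ is determined almost everywhere by $C$. Hence the slopes compatible with such an intercept are exactly those in $(0,1]$ that are at least $\|\psi\|_\infty$.*

By part 2, the functions $C_\lambda^\alpha$ are dense among two-source intercepts under pointwise convergence, with no diagonalizability assumption. By part 3, the predicted log loss is linear in $(\alpha,b,\psi)$, subject to the linear constraints $0\le\psi\le\alpha\le1$. Fitting log losses by least squares over all two-source laws is thus a convex problem.

### 4.3 How much composition can matter

**Corollary 4.3.** *Suppose a noisy problem has the law $(\alpha,C)$, and $C$ is minimized at $q^*\in\Delta$. Then*

$$\frac{C(q)}{C(q^*)}\le\Big(\sum_k\frac{(q_k^*)^2}{q_k}\Big)^{\alpha}\qquad\text{for all }q\in\Delta.$$

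*For every $q^*\in\Delta$ and $0<\alpha\le1$, some Gaussian problem attains equality at all $q$. If $\alpha<1$, no problem with commuting source covariances does.*

In the extremal problem the sources are complements: more data from one increases the value of data from another. Commuting sources are always substitutes. Ma & Narayanan (2026) observe the same restriction in several empirical multimodal laws.

## 5 Discussion

In noisy Bayesian linear regression, the design argument behind (1) extends to every slope up to one, provided the criterion is read as a sample complexity. This places the exponent outside the criterion, as in (2). Without noise, a common slope implies nothing about the intercept beyond monotonicity.

Our classifications are asymptotic and concern fixed positive mixture weights and the Bayes predictor. They make no claim about neural networks, stochastic gradient training or minimax risk. The noiseless construction uses very rapidly decaying source spectra and does not control the covariate shift. We do not know which noiseless laws remain possible under bounded shift.

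## References

J. Agler, J. E. McCarthy, and N. J. Young. Operator monotone functions and Löwner functions of several variables. *Annals of Mathematics*, 176, 2012.

W. N. Anderson, T. D. Morley, and G. E. Trapp. Ladder networks, fixpoints, and the geometric mean. *Circuits, Systems and Signal Processing*, 2, 1983.

Anonymous. Predicting the impact of dataset composition on model performance. Manuscript.

R. Dai and S. Zheng. Explaining data mixing scaling laws. arXiv:2606.08167, 2026.

T. Hashimoto. Model performance scaling with multiple data sources. In *ICML*, 2021.

J. Hestness et al. Deep learning scaling is predictable, empirically. arXiv:1712.00409, 2017.

M. Ito, A. Saito, and T. Nishizeki. Secret sharing scheme realizing general access structure. In *IEEE Globecom*, 1987.

D. S. Kalyuzhnyĭ-Verbovetzkiĭ. On the Bessmertnyĭ class of homogeneous positive holomorphic functions of several variables. *Operator Theory: Advances and Applications*, 149, 2004.

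M. G. Krein and A. A. Nudel'man. *The Markov Moment Problem and Extremal Problems*. AMS, 1977.

M. Ma and S. Narayanan. Paired multimodal scaling laws. arXiv:2609.36263, 2026.

G. W. Milton. The coherent potential approximation is a realizable effective medium scheme. *Communications in Mathematical Physics*, 99, 1985.

J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. *Comptes Rendus Mathématique*, 360, 2022.

M. Shukor et al. Scaling laws for optimal data mixtures. arXiv:2507.09404, 2025.

D. Wu, L. Chen, T. Misiakiewicz, and M. Mondelli. When do data mixtures improve scaling laws? Insights from high-dimensional regression. arXiv:2609.38011, 2026.

J. Ye et al. Data mixing laws: Optimizing data mixtures by predicting language modeling performance. arXiv:2403.16952, 2024.

## A Appendix

We write $\mathbf 1=(1,\dots,1)$.

### Proof of Lemma 3.1

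Restrict the supremum in (4) to an increasing sequence of finite-dimensional subspaces that contain $c$ and have dense union. This gives finite-dimensional criteria increasing to $R$.

For closure, let $R_j\to R$ pointwise, with $R_j$ represented by $(c_j,S^{(j)})$. Conjugating by $(\sum_kS^{(j)}_k)^{-1/2}$, we may assume $\sum_kS_k^{(j)}=I$. Then $\|c_j\|^2=R_j(\mathbf 1)\to R(\mathbf 1)\in(0,\infty)$.

For each word $w$ in $K$ noncommuting letters, the numbers $\langle c_j,w(S^{(j)})c_j\rangle$ are bounded. Pass to a subsequence along which they all converge. On real noncommutative polynomials, define the positive semidefinite form

$$\langle f,g\rangle=\lim_j\big\langle f(S^{(j)})c_j,\ g(S^{(j)})c_j\big\rangle.$$

Quotient by the null vectors and complete. Left multiplication by the $k$-th letter defines a positive semidefinite contraction $S_k$, and $\sum_kS_k=I$, because these properties hold for every $j$. Let $c\ne0$ be the class of the constant polynomial $1$.

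For $r\in(0,1]^K$ we have $\|I-S^{(j)}(r)\|\le1-\min_kr_k$. Hence the series

$$R_j(r)=\sum_{m\ge0}\langle c_j,(I-S^{(j)}(r))^mc_j\rangle$$

converges uniformly in $j$. Taking limits term by term gives $R(r)=\langle c,S(r)^{-1}c\rangle$. Homogeneity extends this to all $r$. □

### Proof of Proposition 3.1

The lower bound follows from (4), since an expected supremum is at least the supremum of the expectations.

For the upper bound, write $\Sigma=\Sigma(q)$ and $\kappa'=\kappa/\delta$. The mixture satisfies (3) with constant $\kappa'$, since $\langle u,\Sigma_ku\rangle\le\langle u,\Sigma u\rangle/\delta$.

Fix a bounded operator $B\succeq I$. Expand $\langle x,B^{-1}x\rangle=\sum_j\langle x,B^{-1/2}e_j\rangle^2$ in an orthonormal basis and apply Cauchy–Schwarz to each term. This gives

$$\mathbb E\big[\langle x,u\rangle^2\langle x,B^{-1}x\rangle\big]\le\kappa'\langle u,\Sigma u\rangle\operatorname{Tr}(\Sigma B^{-1}).$$

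A second application of Cauchy–Schwarz gives

$$\mathbb E\frac{\langle x,u\rangle^2}{1+\langle x,B^{-1}x\rangle}\ge\frac{\langle u,\Sigma u\rangle}{1+\kappa'\operatorname{Tr}(\Sigma B^{-1})}.$$

By the Sherman–Morrison formula, every $s$ with $0\le s\le(1+\kappa'\operatorname{Tr}(\Sigma B^{-1}))^{-1}$ therefore satisfies

$$\mathbb E(B+xx^\top)^{-1}\preceq B^{-1}-sB^{-1}\Sigma B^{-1}\preceq(B+s\Sigma)^{-1}.\tag{5}$$

The last step is the scalar inequality $1-a\le(1+a)^{-1}$, applied to $sB^{-1/2}\Sigma B^{-1/2}$.

Let $\mu_1,\mu_2,\dots$ be the eigenvalues of $\Sigma(\mathbf 1)$. Define

$$\omega(t)=\sum_j\frac{\mu_j}{1+t\mu_j},\qquad t_0=0,\qquad t_{i+1}=t_i+\frac1{1+\kappa'\omega(t_i)}.$$

The increments are bounded below, so $t_i\to\infty$. By dominated convergence $\omega(t)\to0$ as $t\to\infty$, so $t_n/n\to1$.

Now replace the samples one at a time. Put $B_i=I+t_i\Sigma+\sum_{i<j\le n}x_jx_j^\top$. The operator $B=B_i-x_{i+1}x_{i+1}^\top$ is independent of $x_{i+1}$ and dominates $I+t_i\Sigma$. Since $\Sigma\preceq\Sigma(\mathbf 1)$, monotonicity of eigenvalues gives

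$$\operatorname{Tr}(\Sigma B^{-1})\le\operatorname{Tr}\big(\Sigma(I+t_i\Sigma)^{-1}\big)\le\omega(t_i).$$

Applying (5) conditionally on $B$, with $s=t_{i+1}-t_i$, yields $\mathbb EB_i^{-1}\preceq\mathbb EB_{i+1}^{-1}$. Thus $\mathbb EB_0^{-1}\preceq(I+t_n\Sigma)^{-1}$. Take the trace against $\Sigma^*$. □

### Proof of Theorem 3.1

*Substitution.* We first show that if $N\in\mathcal V$, then $r\mapsto N(r)F(N(r)r)$ belongs to $\mathcal V$.

Let $E$ be the space of Hilbert–Schmidt operators, with $\Sigma_k$ acting by left multiplication, and let $c=(\Sigma^*)^{1/2}\in E$. Then $F(r)=\langle c,(I+\Sigma(r))^{-1}c\rangle$. Write $N(r)=\langle b,T(r)^{-1}b\rangle$ on a Hilbert space $E'$. Define $J:E\otimes E'\to E$ by $J(u\otimes v)=\langle b,v\rangle u$, and set

$$S_k=I\otimes T_k+J^\top\Sigma_kJ.$$

These operators are bounded and positive semidefinite, and their sum has a bounded inverse.

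Fix $r$ and put $W=I\otimes T(r)$. Then $JW^{-1}J^\top=N(r)I$, so

$$S(r)W^{-1}J^\top=J^\top\big(I+N(r)\Sigma(r)\big).$$

Multiply on the left by $JS(r)^{-1}$ and on the right by $(I+N(r)\Sigma(r))^{-1}$. We obtain

$$JS(r)^{-1}J^\top=N(r)\big(I+N(r)\Sigma(r)\big)^{-1}.$$

Therefore $N(r)F(N(r)r)=\langle c\otimes b,\ S(r)^{-1}(c\otimes b)\rangle$, as claimed.

*Iteration.* Start with $N^{(0)}(r)=1/|r|$ and define

$$N^{(j+1)}(r)=\varepsilon^{-1}N^{(j)}(r)\,F\big(N^{(j)}(r)r\big).$$

Every iterate belongs to $\mathcal V$. For fixed $r$, we are iterating $\varphi(t)=tF(tr)/\varepsilon$. This map is continuous and increasing, because $t/(1+t\mu)$ is increasing for each $\mu\ge0$. It satisfies $\varphi(t)>t$ for $0<t<N_\varepsilon(r)$ and $\varphi(t)<t$ for $t>N_\varepsilon(r)$. The iterates therefore move monotonically toward $N_\varepsilon(r)$ without crossing it, and converge to it. Lemma 3.1 gives $N_\varepsilon\in\mathcal V$.

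*Random design.* By Proposition 3.1, whenever $\min_kq_k\ge\delta$,

$$N_\varepsilon(q)\le n_\varepsilon(q)\le\min\{n:t_n\ge N_\varepsilon(q)\}.$$

Also $N_\varepsilon(q)\ge N_\varepsilon(\mathbf 1)\to\infty$ as $\varepsilon\to0$. Since $t_n/n\to1$, the ratio $n_\varepsilon(q)/N_\varepsilon(q)$ tends to one uniformly over these $q$. □

### Proof of Theorem 3.2

*Necessity.* For $n\ge1$ we have $nL(n,q)\ge nF(nq)\ge F(q)>0$, so $\alpha\le1$.

Since $n_\varepsilon\to\infty$ and $L(n_\varepsilon,q)\le\varepsilon<L(n_\varepsilon-1,q)$, the law implies $\varepsilon^{1/\alpha}n_\varepsilon(q)\to C(q)^{1/\alpha}$. By Theorem 3.1, the functions $\varepsilon^{1/\alpha}N_\varepsilon\in\mathcal V$ have the same limit on $\Delta$. By homogeneity they converge on all of $(0,\infty)^K$. Lemma 3.1 shows that the limit $R$ belongs to $\mathcal V$.

*Sufficiency.* Rescale the $S_k$ so that $R(r)=\langle e_0,S(r)^{-1}e_0\rangle$ for a unit vector $e_0$. Extend it to an orthonormal basis $e_0,e_1,\dots$. For $j\ge1$, define

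$$D_je_0=e_0,\qquad D_je_i=2^{-i}\log(j+1)\,e_i\quad(i\ge1).$$

Then $\operatorname{Tr}(D_jS_kD_j)\le\|S_k\|(1+\log^2(j+1))$. Fix $q$ and put

$$f_j(t)=\big\langle e_0,(I+tD_jS(q)D_j)^{-1}e_0\big\rangle.$$

We bound $f_j$ using the identity $\langle e_0,B^{-1}e_0\rangle^{-1}=\min\{\langle v,Bv\rangle:\langle e_0,v\rangle=1\}$. Any admissible $v$ has $\|v\|\ge1$ and $\langle e_0,D_jv\rangle=1$. Hence

$$f_j(t)\le\frac1{1+t/R(q)}.\tag{6}$$

Given $\eta>0$, choose a finitely supported $u$ with $\langle e_0,u\rangle=1$ and $\langle u,S(q)u\rangle\le(1+\eta)/R(q)$. Testing with $v=D_j^{-1}u$ gives

$$f_j(t)\ge\frac1{\|D_j^{-1}u\|^2+(1+\eta)t/R(q)}.\tag{7}$$

Note that $\|D_j^{-1}u\|\to1$ as $j\to\infty$.

If $\alpha=1$, take $\Sigma_k=D_1S_kD_1$ and $\Sigma^*=e_0e_0^\top$. Then $tF(tq)=tf_1(t)\to R(q)$ by (6) and (7).

If $\alpha<1$, let $\beta=1/(1-\alpha)>1$ and $Z_\beta=\int_0^\infty(1+s^\beta)^{-1}ds$. Take the trace-class operators

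$$\Sigma_k=\bigoplus_{j\ge1}j^{-\beta}D_jS_kD_j,\qquad\Sigma^*=Z_\beta^{-1}\bigoplus_{j\ge1}j^{-\beta}e_0e_0^\top.$$

Then $F(tq)=Z_\beta^{-1}\sum_jj^{-\beta}f_j(tj^{-\beta})$. For all but finitely many $j$, the bounds (6) and (7) agree within a factor $1+\eta$, uniformly in $t$. The exceptional terms contribute $O(1/t)=o(t^{-\alpha})$. As $\eta$ is arbitrary, comparison with an integral gives

$$F(tq)\sim Z_\beta^{-1}\sum_{j\ge1}\frac1{j^\beta+t/R(q)}\sim\big(t/R(q)\big)^{1/\beta-1}=\big(R(q)/t\big)^\alpha.$$

In both cases $\sum_k\Sigma_k$ is injective. Use the sources $N(0,\Sigma_k)$. Proposition 3.1 then transfers the asymptotics from $F$ to $L$.

Finally, $e_0e_0^\top\preceq R(\mathbf 1)S(\mathbf 1)$ by Cauchy–Schwarz. Conjugating by $D_j$, which fixes $e_0$, gives the claimed bound on $\Sigma^*$. □

### Proof of Theorem 3.3

*Necessity.* Suppose $r_k<r'_k$ for every $k$. Consider training sets of sizes $\lfloor t|r|\rfloor$ and $\lfloor t|r'|\rfloor$, with mixtures $r/|r|$ and $r'/|r'|$. Generate both from initial segments of the same $K$ i.i.d. streams, using multinomial segment lengths.

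By Hoeffding's inequality, the second set contains the first except with probability exponentially small in $t$. The conditional loss does not increase when samples are added, and it is at most $\operatorname{Tr}\Sigma^*$. Taking expectations, multiplying by $t^\alpha$ and letting $t\to\infty$ gives $\Phi(r')\le\Phi(r)$. For $r\le r'$, apply this to $(1+\eta)r'$ and let $\eta\to0$, using homogeneity.

*Sufficiency.* Put $G=\Phi^{-1/\alpha}$. This function is nondecreasing and homogeneous of degree one, so

$$G(r')\le G(r)\max_k(r'_k/r_k).\tag{8}$$

In particular, $G$ is continuous. We will build test directions $c_j$ that are learned when $G$ of the sample counts passes a threshold $\tau_j$.

**Step 1: one list of vectors per source.** For $j\ge1$, define

$$\tau_j=e^{\sqrt j},\qquad w_j=\tau_j^{-\alpha}-\tau_{j+1}^{-\alpha},\qquad A_j=\{\tau_jp/G(p):p\in\Delta,\ jp\in\mathbb Z^K\}.$$

Then $|A_j|\le j^K$. Each $a\in A_j$ has $G(a)=\tau_j$ and $a_k\ge\tau_j/(jG(\mathbf 1))$. Since $\tau_{j+1}/\tau_j\to1$,

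$$\sum_{j:\tau_j\ge t}w_j\sim t^{-\alpha}\qquad(t\to\infty).\tag{9}$$

Take a Hilbert space whose orthonormal basis consists of vectors $c_j$, $g_{j,a,k}$ and $f_{k,i}$, for $i,j\ge1$, $a\in A_j$ and $k\le K$. Set $\Sigma^*=\sum_jw_jc_jc_j^\top$. Assign vectors to sources, each with a time stamp, as follows.

| Source | Vector | Stamp |
|---|---|---|
| every $k$ | $f_{k,i}$ | $i$ |
| $k\ge2$ | $g_{j,a,k}$ | $a_k$ |
| $1$ | $v_{j,a}=c_j+\tau_j^{-1}g_{j,a,1}+\tau_j\sum_{k\ge2}g_{j,a,k}$ | $a_1$ |
| $1$ | $c_j$ | $j\tau_j$ |

Call $v_{j,a},g_{j,a,2},\dots,g_{j,a,K}$ the *shares* of $(j,a)$. The assigned vectors are jointly linearly independent and have dense span.

Apart from the $f_{k,i}$, only $O((\log t)^{2K+2})$ vectors have stamp at most $t$, since such a stamp forces $j=O(\log^2t)$. Order the vectors of source $k$ by stamp as $u_{k,1},u_{k,2},\dots$. The stamp of $u_{k,m}$ is then $m(1+o(1))$.

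For a vector of counts $\mathbf m$, define

$$V_k(m)=\operatorname{span}(u_{k,1},\dots,u_{k,m}),\qquad V(\mathbf m)=\sum_kV_k(m_k),$$

$$\ell(\mathbf m)=\sum_jw_j\operatorname{dist}(c_j,V(\mathbf m))^2.$$

**Step 2: if $\mathbf m/n\to q\in\Delta$, then $n^\alpha\ell(\mathbf m)\to C(q)$.** Call $u_{k,i}$ *present* if $i\le m_k$. Fix $\eta\in(0,1)$ and take $n$ large.

Suppose first that $\tau_j\ge(1+\eta)nG(q)$. Such $j$ tend to infinity uniformly with $n$, so $c_j$ is not present. By (8), each $a\in A_j$ has a coordinate $k=k(a)$ with $a_k\ge(1+\eta)nq_k$. The corresponding share is not present. The vector

$$h=c_j-\tau_j^{-1}\sum_{a:\,k(a)\ge2}g_{j,a,k(a)}$$

is orthogonal to every present vector. In particular, if $v_{j,a}$ is present, then $k(a)\ge2$ and $\langle h,v_{j,a}\rangle=1-1=0$. Since $\langle h,c_j\rangle=1$,

$$\operatorname{dist}(c_j,V(\mathbf m))^2\ge\|h\|^{-2}\ge(1+j^K\tau_j^{-2})^{-1}=1-o(1),$$

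uniformly over these $j$.

Suppose next that $\tau_j\le(1-\eta)nG(q)$, so that $j=O(\log^2n)$. If $j\tau_j\le nq_1/2$, then $c_j$ is present and contributes nothing. Otherwise $\tau_j=\Omega(n/\log^2n)$, so $j$ again tends to infinity uniformly. Choose a grid point $p$ nearest to $q$. By continuity of $G$, the point $a=\tau_jp/G(p)$ satisfies $a\le(1-\eta/2)nq$ coordinatewise. All its shares are present, so $c_j+\tau_j^{-1}g_{j,a,1}\in V(\mathbf m)$. Each such $j$ has squared distance at most $\tau_j^{-2}$, and by (9) they contribute in total

$$O\big((\log^2n/n)^{\alpha+2}\big)=o(n^{-\alpha}).$$

All distances are at most one. By (9), every limit point of $n^\alpha\ell(\mathbf m)$ therefore lies between $((1+\eta)G(q))^{-\alpha}$ and $((1-\eta)G(q))^{-\alpha}$. Let $\eta\to0$.

**Step 3: Gaussian sources that reveal the lists in order.** Write $P_U$ for the orthogonal projection onto $U$. The projection onto the span of finitely many linearly independent vectors is continuous in those vectors, and the sum defining $V(\mathbf m)$ is direct. We can thus choose a nonincreasing sequence $\delta_n\in(0,1)$ such that, for all $\mathbf m\in\{1,\dots,n\}^K$ and all subspaces $U_k$,

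$$\max_k\|P_{U_k}-P_{V_k(m_k)}\|\le\delta_n\quad\Longrightarrow\quad\|P_{\sum_kU_k}-P_{V(\mathbf m)}\|\le e^{-n}.\tag{10}$$

Here we use that the vectors $P_{U_k}u_{k,i}$ with $i\le m_k$ form a basis of $U_k$ close to the original basis.

Let source $k$ draw $x=\sum_is_{k,i}\xi_iu_{k,i}$, with independent standard Gaussian $\xi_i$. We choose $s_{k,i}>0$ so that, for every $m\ge1$, the span $U$ of $m$ draws satisfies

$$\Pr\big(\|P_U-P_{V_k(m)}\|>\delta_{m^2}\big)\le e^{-m}.\tag{11}$$

To do so, suppose $s_{k,1},\dots,s_{k,m}$ are fixed. Truncated after $m$ terms, the $m$ draws almost surely form a basis of $V_k(m)$. By continuity and Markov's inequality, there is $\rho_m>0$ such that (11) holds whenever $\sum_{i>m}s_{k,i}^2\|u_{k,i}\|^2\le\rho_m$. It suffices to choose successively

$$s_{k,i}^2\|u_{k,i}\|^2=2^{-i}\min(1,\rho_1,\dots,\rho_{i-1}).$$

The resulting covariances are trace class, and their sum is injective.

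Fix $q\in\Delta$. Except with probability at most $2Ke^{-2n^{1/3}}$, the source counts satisfy $|m_k-nq_k|\le n^{2/3}$ for all $k$. For large $n$ this implies $m_k^2\ge n$. Given such counts, (10) and (11) show that the loss differs from $\ell(\mathbf m)$ by at most $e^{-n}\operatorname{Tr}\Sigma^*$, except with probability at most $\sum_ke^{-m_k}$.

Step 2 holds along every sequence of such counts, hence uniformly over them. The exceptional events contribute $o(n^{-\alpha})$ because the loss is bounded. Thus $n^\alpha L(n,q)\to C(q)$. □

### Proof of Corollary 4.1

Write $C=R^\alpha$ with $R\in\mathcal V$, and choose $q,q'\in\Delta$ with $C(q)\ne C(q')$. The spectral theorem for $S(q')^{-1/2}S(q)S(q')^{-1/2}$ gives

$$h(z):=R(q+zq')=\int\frac{d\nu(s)}{s+z}\qquad(z>0),$$

for a finite nonzero measure $\nu$ with compact support in $(0,\infty)$. Hence $\log h$ extends analytically to $\mathbb C\setminus(-\infty,0]$, and

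$$-\pi<\operatorname{Im}\log h(z)<0\qquad\text{when }\operatorname{Im}z>0.\tag{12}$$

By homogeneity, for $z>0$,

$$\rho(z):=C\Big(\frac{q+zq'}{1+z}\Big)=\exp\big(\alpha\log h(z)+\alpha\log(1+z)\big).\tag{13}$$

*Part 1.* If $C$ is rational, so is $\rho$. By (13) and analytic continuation, $\rho$ has no zero or pole outside $(-\infty,0]$.

Suppose it has one of order $m\ge1$ at a real point $z_0\ne-1$. Along a small upper semicircle about $z_0$, the argument of $\rho$ changes by nearly $m\pi$ in absolute value, while that of $1+z$ is nearly constant. So $\operatorname{Im}\log h$ changes by nearly $m\pi/\alpha>\pi$, contradicting (12).

Thus $\rho$ is a constant times an integer power of $1+z$. Its limit at infinity is $C(q')\in(0,\infty)$, so it is constant. This contradicts $C(q)\ne C(q')$.

*Part 2.* If $\log C$ is affine, then $\log\rho(z)=\log C(q')+a/(1+z)$ with $a\ne0$. Its imaginary part is unbounded near $-1$ in the upper half-plane. This contradicts (12) and (13).

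*Part 3.* If every $\lambda_{ik}$ is positive, then $C_\lambda$ is bounded and $C$ is not. Otherwise some $\lambda_{ik}=0$. Take $q_l=\delta$ for all $l\ne k$ and let $\delta\to0$. Then $C_\lambda(q)=\Omega(1/\delta)$, while monotonicity and homogeneity give $C(q)\le(R(\mathbf 1)/\delta)^\alpha$. □

### Proof of Corollary 4.2

For $K=2$, normalize a representation of $R\in\mathcal V$ so that $S_1+S_2=2I$. Then $S_1=I+B$ and $S_2=I-B$ with $\|B\|\le1$, and $S(q)=I+yB$. The spectral theorem gives $R(q)=\int(1+sy)^{-1}d\mu(s)$. Conversely, any $\mu$ is obtained by taking $B$ to be multiplication by $s$ on $L^2(\mu)$ and $c=1$. Theorem 3.2 now gives the equivalence of parts 1 and 2.

We use the classical Markov–Krein correspondence (Krein & Nudel'man, 1977, Appendix). It states that

$$\int\frac{d\mu(s)}{z-s}=\frac1{z+1}\exp\int_{-1}^1\frac{\xi(s)\,ds}{z-s},\qquad z\notin[-1,1],$$

defines a bijection between probability measures $\mu$ on $[-1,1]$ and measurable functions $\xi:[-1,1]\to[0,1]$, up to null sets.

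Multiply by $z$, use $z/(z+1)=\exp\big(-\int_{-1}^0(z-s)^{-1}ds\big)$, and put $z=-1/y$. This gives

$$\log\int\frac{d\mu(s)}{1+sy}=-\int_{-1}^1\big(\xi(s)-\mathbb 1[s<0]\big)\frac{y\,ds}{1+sy},$$

which also holds at $y=0$. Set $\psi=\alpha\xi$ on $(0,1]$ and $\psi=\alpha(1-\xi)$ on $[-1,0)$, and absorb the mass of $\mu$ into $b$. This proves the equivalence of parts 2 and 3.

The Taylor coefficients of $\log C$ at $y=0$ determine all moments of $\psi(s)\operatorname{sgn}(s)$ on $[-1,1]$. They therefore determine $\psi$ almost everywhere. □

### Proof of Corollary 4.3

Write $C=R^\alpha$ and $v=S(q^*)^{-1}c$. At an interior minimum, the derivatives $\partial_kR(q^*)=-\langle v,S_kv\rangle$ are all equal. Their $q^*$-weighted average is $-R(q^*)$, so $\langle v,S_kv\rangle=R(q^*)$ for every $k$. By (4) and completing the square in each term,

$$R(q)=\sup_u\sum_k\big(2q_k^*\langle S_kv,u\rangle-q_k\langle u,S_ku\rangle\big)\le\sum_k\frac{(q^*_k)^2}{q_k}\langle v,S_kv\rangle.$$

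This proves the inequality. Equality holds for $R_0(r)=\sum_k(q_k^*)^2/r_k$, which lies in $\mathcal V$ and is minimized over $\Delta$ at $q^*$. Theorem 3.2 realizes $(\alpha,R_0^\alpha)$.

Now suppose the $\Sigma_k$ commute. They are compact, so they have a common eigenbasis, in which

$$F(r)=\sum_i\frac{\Sigma^*_{ii}}{1+\sum_kr_k(\Sigma_k)_{ii}}.$$

Every term has nonnegative mixed second differences in $(r_1,r_2)$. Substituting $\varepsilon=F(tr)$ into the limit $\varepsilon^{1/\alpha}N_\varepsilon(r)\to R(r)$ gives $t^\alpha F(tr)\to R(r)^\alpha$. So $R^\alpha$ also has nonnegative mixed second differences. But for $\alpha<1$,

$$\partial_1\partial_2R_0^\alpha=\alpha(\alpha-1)R_0^{\alpha-2}\Big(\frac{q_1^*q_2^*}{r_1r_2}\Big)^2<0.$$

Hence $R$ is not a multiple of $R_0$. □
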